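# Sharp mixing times for quantum walks from a node of a random network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum mixing time measures how long a quantum walk must be averaged before its position distribution stays within $\epsilon$ of its limit. For the Erdős–Rényi network $G(n,p)$ with constant $p$, Chakraborty, Luh and Roland obtained the upper bound $n^{3/2+o(1)}$ at fixed $\epsilon$. We show that, for the continuous-time walk started at any node, the true order is $\sqrt n$. More generally, suppose that $d=np(1-p)$ exceeds a sufficiently large power of $\log n$. With probability tending to one, the mixing time from every node is within constant factors of $\sqrt{np/(1-p)}\,(\epsilon^{-1}\log_d n+\epsilon^{-2})$ for all $d^{-c_0}\le\epsilon\le1$, where $c_0>0$ is a small absolute constant. Under the same assumption on $d$, we approximate the distance to the limit by an explicit deterministic profile and prove that the limit is asymptotically uniform. For an arbitrary initial state chosen independently of the network, we prove an upper bound of the same order at fixed precision and fixed failure probability.

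---

A quantum walk on a finite network does not converge, but its position distribution does once it is averaged over time. The averaging time needed to approach the limit is the *quantum mixing time* [1]. It sets the cost of using the walk as a sampler, and it is a natural equilibration time for a particle in a disordered system.

Chakraborty, Luh and Roland [2] gave the first estimate that applies to almost all networks. For $G(n,p)$ with $n^{-1/3}\le p\le1-n^{-1/3}$ they obtained the upper bound $n^{3/2+o(1)}p^{-1/2}/\epsilon$. For $\log^8(n)/n\le p<n^{-1/3}$ they obtained $n^{5/2+o(1)}p^{1/2}/\epsilon$. Their argument sums the inverses of all eigenvalue gaps. It requires the initial state to have small overlap with every eigenvector, as a node does. The expanded account [3] has the same exponents and reports simulations on small networks in support of the exponent $3/2$. We know of no later improvement.

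In this letter we determine the mixing time from a node up to constant factors, provided that $np(1-p)$ exceeds a large power of $\log n$ and $\epsilon$ is not too small. For fixed $\epsilon$ and $p\le1/2$ it has order $\sqrt{np}\,\log n/\log(np)$. Taking $p=1/2$ gives $\Theta(\sqrt n)$ for almost all networks, a factor $n$ below the previous bound. The proof uses no information about individual eigenvalue gaps.

Fast relaxation is known for subsystems under Hamiltonians with Haar-distributed eigenvectors [4], and for a fixed observable under a Wigner Hamiltonian [5]. Recent work also gives optimal bulk delocalization and eigenstate thermalization for sparse random networks [6,7]. These results concern observables chosen independently of the Hamiltonian. Mixing requires control of all $2^n$ sets of nodes at once, at all sufficiently late times.

*Time-averaged mixing:* Let $A$ be the adjacency matrix of $G(n,p)$. As in Ref. [2], the Hamiltonian is $\bar A=A/(np)$. For an initial state $\psi$, define

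$$
P^\psi_y(T)=\frac1T\int_0^T|\langle y|e^{-i\bar At}|\psi\rangle|^2\,dt,\qquad P^\psi(\infty)=\lim_{T\to\infty}P^\psi(T),
$$

$$
T_{\rm mix}(\psi,\epsilon)=\inf\{T:\ \|P^\psi(T')-P^\psi(\infty)\|_1\le\epsilon\ \text{ for all }T'\ge T\}.
$$

We write $x$ for the state localized at node $x$, and $\pi$ for the uniform distribution. Put

$$
d=np(1-p),\qquad q=\min\{p,1-p\},\qquad L=\frac{\log n}{\log d},\qquad \kappa=\sqrt{\frac{np}{1-p}}.
$$

Below, $C_0$ and $C$ are sufficiently large absolute constants and $c_0=1/5000$. None of them has been optimized.

*Sharp mixing time on $G(n,p)$:* Our main result is the following.

**Theorem 1.** *Let $d\ge(\log n)^{C_0}$. With probability $1-o(1)$, for every node $x$ and every $\epsilon\in[d^{-c_0},1]$,*

$$
\frac\kappa C\Big(\frac L\epsilon+\frac1{\epsilon^2}\Big)\le T_{\rm mix}(x,\epsilon)\le C\kappa\Big(\frac L\epsilon+\frac1{\epsilon^2}\Big).\tag{1}
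$$

It follows from a description of the whole relaxation curve. For $j\ge0$ let

$$
f_j(t)=\frac2\pi\int_0^\pi e^{-2it\cos\vartheta}\sin((j+1)\vartheta)\sin\vartheta\,d\vartheta.\tag{2}
$$

This is the amplitude at site $j$ of a quantum walk on a half-line, started at the endpoint. Let $\xi_1,\xi_2,\dots$ be independent, where $\xi_j$ is a $\mathrm{Bin}(\lceil d^{j-1}\rceil,q)$ variable standardized to mean zero and variance one. Define

$$
\Xi(t)=\sum_{j\ge1}\xi_jf_j(t),\qquad \mathcal D(\tau)=2\,\mathbb E\Big(1-\frac1\tau\int_0^\tau|\Xi(t)|^2dt\Big)_+ .\tag{3}
$$

**Theorem 2.** *Let $d\ge(\log n)^{C_0}$. With probability $1-o(1)$, for every node $x$ and every $\tau\ge1$,*

$$
\Big|\,\|P^x(\kappa\tau)-P^x(\infty)\|_1-\mathcal D(\tau)\Big|\le d^{-2c_0},\qquad \|P^x(\infty)-\pi\|_1\le d^{-2c_0}.
$$

*If also $L\to\infty$, then for each fixed $\epsilon\in(0,1]$, on the same event and uniformly in $x$,*

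$$
T_{\rm mix}(x,\epsilon)=\big(F^{-1}(\epsilon)+o(1)\big)\kappa L,\qquad F(s)=\frac4\pi\int_0^\pi\min\Big\{1,\frac1{2s\sin\vartheta}\Big\}\sin^2\vartheta\,d\vartheta.\tag{4}
$$

The upper bound extends to other initial states, with a weaker dependence on $\epsilon$.

**Theorem 3.** *Let $d\ge(\log n)^{C_0}$, $\epsilon\in[d^{-c_0},1]$ and $\delta\in(0,1)$. If the unit vector $\psi$ is chosen independently of the network, then with probability at least $1-\delta-o(1)$,*

$$
T_{\rm mix}(\psi,\epsilon)\le C\kappa\Big(\frac L\epsilon+\frac1{\delta\epsilon^3}\Big).
$$

We outline the argument here and give full proofs in the Supplemental Material. Measure time in units of $\kappa$, and suppose for this outline that $p\le1/2$. The wave leaves $x$ at bounded speed, and it occupies few nodes until it has travelled a distance of about $L$. This stage carries weight of order $L/\tau$ in the time average. Afterwards the amplitude at a typical node is approximately a Gaussian process with correlation time of order one. Its averaged intensity has relative fluctuations $\tau^{-1/2}$. These two effects give the two terms of Eq. (1).

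To prove this picture, we expand the resolvent along self-avoiding paths, a device going back to Feenberg [8]. The expansion separates the wave into a radial part near $x$ and a remainder with small entries. We then delete a block of nodes and reattach them independently, which identifies the empirical law of the amplitudes with the law of $\Xi$. The spectral input is a weak local semicircle law, which we derive by the method of Refs. [9,10] in a form that also allows $p\to1$.

This argument reaches $\tau=nd^{-1/100}$. At later times we use the positivity of averaged transition matrices [11], in the manner of the quantum variance method [12].

The Chebyshev expansion behind Eq. (2) was used for random Hamiltonians in Ref. [13], and the radial picture parallels classical mixing on Ramanujan graphs [14]. The limit (4) uses the moment method of Ref. [15]. Theorem 3 uses the relabelling idea of Ref. [16], which is developed further in Ref. [7].

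*Discussion:* Within the range of Theorem 1, mixing from a node is governed by the width of the bulk spectrum and by the typical distance between nodes. Small gaps still matter for initial states tailored to the network. For example, a superposition of two eigenvectors hardly changes before the inverse of their gap.

Theorem 2 holds from every node at once, so it can be combined with repeated measurements [17]. A run of length $O(\kappa L)$ followed by a measurement is a doubly stochastic map whose rows are within $1/2$ of $\pi$ in $\ell^1$. Iterating it gives an $\epsilon$-uniform sample in time $O(\kappa L\log(1/\epsilon))$, for every $\epsilon\in(0,1/2]$.

We do not determine the unmeasured mixing time for $\epsilon<d^{-c_0}$ or $d<(\log n)^{C_0}$, and we do not treat discrete-time walks. For those values of $\epsilon$ and $d$, the gap method can still be sharpened. Let $\Sigma_r=\sum_i(\lambda_{i+r}-\lambda_i)^{-1}$, where the $\lambda_i$ are the ordered eigenvalues of $\bar A$. The arithmetic–harmonic mean inequality gives $\Sigma_r\le\Sigma_1/r$. Hence, wherever the estimate $\Sigma_1\le n^{5/2+o(1)}\sqrt p$ and the eigenvector bounds of Ref. [2] apply, $T_{\rm mix}(x,\epsilon)\le n^{3/2+o(1)}\sqrt p/\epsilon$ for all $\epsilon>0$.

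---

# Supplemental Material

## I. Rescaling and conventions

Throughout, $\ell=\log n$, $d\ge\ell^{C_0}$, and $n$ is large. The absolute constants $C,c>0$ may change from line to line and do not depend on $C_0$.

Let $B$ be the adjacency matrix of the network if $p\le1/2$, and of its complement otherwise. Thus $B$ has edge probability $q\le2d/n$. Paths, degrees and distances always refer to $B$. With $\mathbf 1$ the all-ones vector, set

$$
h=\frac{B-\mathbb EB}{\sqrt d},\qquad H=h+\frac{\hat\kappa}n\mathbf 1\mathbf 1^T=\pm\frac{A+p\,\mathrm{Id}}{\sqrt d},\qquad\hat\kappa=\pm\kappa,
$$

where the plus sign corresponds to $p\le1/2$. The off-diagonal entries of $h$ have variance $1/n$ and modulus at most $d^{-1/2}$. After conjugating $\psi$ when $p>1/2$, we have $P^\psi(\kappa\tau)=Q^\psi(\tau)$, where

$$
Q^\psi_y(\tau)=\frac1\tau\int_0^\tau|(e^{-itH}\psi)_y|^2dt .
$$

For vectors of norm at most one,

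$$
\|\partial_\tau Q^\psi\|_1\le2/\tau,\qquad\|Q^\psi-Q^{\psi'}\|_1\le2\|\psi-\psi'\|_2.\tag{S1}
$$

For a set of nodes $V$, let $H^V$ be the corresponding principal submatrix, and let $G^V(z)=(H^V-z)^{-1}$ with $z=E+i\eta$. The Ward identity states that $\|G^Ve_x\|_2^2=\operatorname{Im}G^V_{xx}/\eta$.

Let $\rho(\lambda)=\sqrt{(4-\lambda^2)_+}/(2\pi)$ and $m(z)=\int\rho(\lambda)(\lambda-z)^{-1}d\lambda$. Then $m+1/m=-z$ and $|m|\le\min\{1,C/|z|\}$. Put

$$
I=[-d^{1/4},d^{1/4}],\qquad\tau_1=nd^{-1/100},\qquad\theta=d^{-1/2}+(n\eta)^{-1/2}.
$$

We call $z$ *admissible* if $E\in I$ and $1/\tau_1\le\eta\le1$. For such $z$ we have $\theta\le2d^{-1/200}$. By taking $C_0$ large, we can therefore make any fixed positive power of $\theta$ absorb the powers of $\ell$ that occur below.

Let $\mathcal E$ be the event of Lemma 1 below. We write $X\prec Y$, or $X=O_\prec(Y)$, if

$$
\mathbb P\big(\mathcal E\cap\{|X|>\ell^CY\}\big)\le e^{-c\ell^3}.
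$$

Such bounds survive a union over $e^{O(\ell^2)}$ events. Resolvents are $n^2$-Lipschitz in admissible $z$, so a grid of mesh $n^{-10}$ makes our resolvent estimates simultaneous in $z$.

Let $h_y$ denote column $y$ of $h$, restricted to a set of nodes not containing $y$. For a vector $a$ and a symmetric matrix $M$ independent of $h_y$,

$$
h_y^Ta\prec\frac{\|a\|_2}{\sqrt n}+\frac{\|a\|_\infty}{\sqrt d},\qquad h_y^TMh_y-\frac{\operatorname{tr}M}n\prec\frac{\max_k\|Me_k\|_2}{\sqrt n}+\frac{\max_{k,l}|M_{kl}|}{\sqrt d}.\tag{S2}
$$

The first bound and the diagonal part of the second follow from Bernstein's inequality. For the off-diagonal part we use Proposition 3.5 of Ref. [10]. For even $b$, it bounds the $L^b$ norm of $\sum_{k\ne l}M_{kl}h_{yk}h_{yl}$ by

$$
16b^2\max\Big\{n^{-1/2}\max_k\|Me_k\|_2,\ d^{-1}\max_{k,l}|M_{kl}|\Big\}.
$$

We take $b$ of order $\ell^3$. The event $\mathcal E$ plays no role in (S2).

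## II. Paths and resolvents of random networks

Define the integer $r\ge0$ by

$$
d^{r+2/3}\le n<d^{r+5/3}.
$$

If $r\ge1$, then $q\le2d^{-2/3}$ and $nq=d(1+O(d^{-2/3}))$. Let $N_j(x,y)$ be the number of self-avoiding paths of length $j$ from $x$ to $y$.

**Lemma 1 (Path counts).** *There is an event $\mathcal E$ of probability $1-o(1)$ on which, for all $x,y$ and all $j\le r$,*

$$
\sum_{y'}N_j(x,y')\le d^j(1+\ell^Cd^{-1/2}),\qquad N_j(x,y)\le\ell^C,\qquad N_{r+1}(x,y)\le\ell^C\Big(1+\frac{d^{r+1}}n\Big).
$$

*These bounds then also hold in every subgraph.*

**Proof.** The case $r=0$ is trivial, so let $r\ge1$. By Chernoff's bound, all degrees are at most $d(1+\ell^2d^{-1/2})$ with probability $1-o(1)$. This gives the first estimate.

Fix $x\ne y$ and $j\le r$, and let $\mathcal P$ be the union of the paths counted by $N_j(x,y)$. Starting from the two nodes $x,y$, one can build $\mathcal P$ by adding *ears*. An ear is a path of length at most $j$ whose endpoints are already present and whose edges and interior nodes are new. The expected number of sequences of $k$ ears is at most

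$$
\Big((2+kj)^2\sum_{i=1}^jn^{i-1}q^i\Big)^k\le\big(Ck^2\ell^2d^j/n\big)^k.
$$

This is at most $n^{-3}$ for $k=\lceil\ell\rceil$. If $d^j\le\sqrt n$, it is at most $n^{-3}$ already for $k=8$.

A union bound shows that, with probability $1-o(1)$, every $\mathcal P$ has at most $C\ell^2$ nodes. Moreover, when $d^j\le\sqrt n$, the cycle space of $\mathcal P$ has dimension less than $8$, so $N_j(x,y)\le2^8$. For general $j\le r$, cut each path at positions $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$. There are at most $C\ell^4$ choices of the cut nodes and at most $2^{16}$ choices of the two outer pieces. This proves the second estimate.

Finally, $N_{r+1}(x,y)=\sum_kB_{yk}N'_r(x,k)$, where $N'_r$ counts paths avoiding $y$ and is independent of row $y$. Bernstein's inequality and the first two estimates give the third. $\square$

Let $x\in V$ with $n-|V|\le\sqrt n$, and let $S_j$ be the set of nodes at distance $j$ from $x$ in the graph induced on $V$. Then

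$$
|S_j|=d^j\big(1+O_\prec(d^{-1/2})\big)\qquad(j\le r).\tag{S3}
$$

Indeed, given $S_0,\dots,S_j$, the size of $S_{j+1}$ is binomial with $|V|-\sum_{i\le j}|S_i|$ trials and success probability $1-(1-q)^{|S_j|}$. Inductively, for $j<r$ its mean is $d|S_j|(1+O(d^{-1/2}))$. Chernoff's bound adds a relative error of at most $\ell^2d^{-1/2}$ at each of at most $\ell$ steps.

The mean of $H$ enters the resolvent identities through the vector $u^V=(\hat\kappa/n)G^V\mathbf 1$.

**Lemma 2 (Weak local law).** *If $n-|V|\le\sqrt n$, then for admissible $z$ and distinct $x,y\in V$,*

$$
G^V_{xx}-m\prec|m|\sqrt\theta,\qquad G^V_{xy}\prec|m|\theta,\qquad u^V_x\prec\sqrt{\theta/(n\eta)}.\tag{S4}
$$

*Moreover, for $1/\tau_1\le\eta\le1$,*

$$
\int_{\mathbb R}|\operatorname{Im}(G^V_{xx}-m)|\,dE+\int_{I^c}\operatorname{Im}G^V_{xx}\,dE\prec\sqrt\theta.\tag{S5}
$$

**Proof.** We drop the superscript $V$ and use primes for objects associated with $V'=V\setminus\{x\}$. Set $\omega=(\hat\kappa/n)(1-\mathbf 1^Tu')$. The Schur complement formula gives

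$$
\begin{aligned}
1/G_{xx}&=-z-h_x^TG'h_x-2h_x^Tu'+\omega,& G_{xy}&=-G_{xx}(h_x^TG'e_y+u'_y),\\
u_x&=G_{xx}(\omega-h_x^Tu'),& G'_{kl}&=G_{kl}-G_{kx}G_{xl}/G_{xx}.
\end{aligned}\tag{S6}
$$

Let $M(z)$ be the largest modulus of an entry of $G$ or of any of the matrices $G'$. We first work on the event $M(z)\le3$.

Write $(H'-z)\mathbf 1=\gamma\mathbf 1+w$, where $w=h'\mathbf 1$ and $\gamma=\hat\kappa|V'|/n-z$. Since $\kappa\ge\sqrt d$, we have $|\gamma|\ge\kappa/2$. By (S2), $\|w\|_2\prec\sqrt n$. Applying $G'$ to this identity, and separately pairing it with $u'$, gives

$$
u'=\frac{\hat\kappa}{n\gamma}(\mathbf 1-G'w),\qquad\omega=\frac{\hat\kappa}{n\gamma}(w^Tu'-z).
$$

The Ward identity and $\|G'\|\le1/\eta$ now imply $\|u'\|_\infty\prec(n\eta)^{-1/2}$ and $\|u'\|_2\prec n^{-1/2}\eta^{-1}$. Therefore

$$
|\omega|+|h_x^Tu'|\prec\frac1{n\eta}+\frac{d^{1/4}}n+\frac1{\sqrt{dn\eta}}\le C\sqrt{\frac\theta{n\eta}}.\tag{S7}
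$$

By (S2) and (S6), $G_{xy}\prec\theta|G_{xx}|$, and hence $G'_{kl}-G_{kl}\prec\theta^2$. With $s=|V|^{-1}\operatorname{tr}G$, the quadratic estimate in (S2) then gives

$$
1+(z+s)G_{xx}\prec\theta.\tag{S8}
$$

By the grid argument, these bounds hold simultaneously at all admissible $z$ with $M(z)\le2$. Averaging (S8) over $x$ gives $|s-m|\,|s-1/m|\le\theta'$, where $\theta'=\ell^C\theta$. So $s$ lies in a disc of radius $\sqrt{\theta'}$ about $m$ or about $1/m$.

Fix $E$ and decrease $\eta$ from $1$, for as long as $M\le2$. At $\eta=1$ we have $M\le1$, and $s$ lies in the first disc because $\operatorname{Im}s>0$ and $\operatorname{Im}(1/m)\le-1$. As $\eta$ decreases, the radius grows and the distance $|m-1/m|=|z^2-4|^{1/2}$ shrinks. By continuity, $s$ stays in the first disc until the discs meet. After that, $|s-m|\le3\sqrt{\theta'}$ in either disc.

Since $z+m=-1/m$, Eq. (S8) yields $|G_{xx}/m-1|\le7\sqrt{\theta'}$. Thus $M\le3/2$, and the argument continues down to $\eta=1/\tau_1$. This proves the first two bounds in (S4). The third follows from (S6) and (S7).

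Finally, $\int_I|m|\,dE\le C\ell$ and $\int_{I^c}\operatorname{Im}m\,dE\le Cd^{-1/4}$. The functions $\operatorname{Im}G_{xx}$ and $\operatorname{Im}m$ are positive and have the same integral over $\mathbb R$. Together with (S4), this gives (S5). $\square$

The next lemma locates the large entries in a column of the resolvent.

**Lemma 3 (Radial part and remainder).** *Let $x\in V$, $n-|V|\le n^{1/3}$, and $S=S_0\cup\dots\cup S_r$. For admissible $z$,*

$$
\max_{y\in V\setminus S}|G^V_{yx}|\prec\frac{d^{1/3}}{\sqrt{n\eta}},\qquad\sum_{j\le r}\sum_{y\in S_j}\big|G^V_{yx}-d^{-j/2}m(-m)^j\big|^2\prec\frac{\theta^{2/3}}\eta .
$$

**Proof.** Consider all sets $U$ with $x\in U\subseteq V$ and $|V\setminus U|\le4\ell$. We may apply Lemma 2 and (S2) simultaneously to these sets and to those obtained by deleting at most $\ell$ further nodes.

Define $W^U_0(y)=G^U_{xx}\delta_{xy}$ and $W^U_{j+1}(x)=0$. For $y\ne x$, write $U'=U\setminus\{y\}$ and define

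$$
W^U_{j+1}(y)=-d^{-1/2}G^U_{yy}\sum_{k\in U'}B_{yk}W_j^{U'}(k).
$$

Thus $W_j^U(y)$ is a sum over self-avoiding paths in $U$. Each path contributes $(-d^{-1/2})^j$ times a product of $j+1$ diagonal resolvent entries. By Lemma 2, for $j\le r+1$,

$$
W_j^U(y)=d^{-j/2}m(-m)^jN^U_j(x,y)\big(1+O_\prec(\sqrt\theta)\big).\tag{S9}
$$

For $j\le r$, Lemma 1 then gives $\|W^U_j\|_1\prec d^{j/2}$ and $\|W^U_j\|_\infty\prec d^{-j/2}$, and so $\|W^U_j\|_2\prec1$.

Let $R^U=G^Ue_x-\sum_{j\le r}W_j^U$. Then $R^U(x)=0$, $\|R^U\|_2\prec\eta^{-1/2}$ and $\|R^U\|_\infty\prec1$. Substitute this decomposition into the identity $G^U_{yx}=-G^U_{yy}(h_y^TG^{U'}e_x+u_x^{U'})$. For $y\ne x$ we obtain

$$
R^U(y)=W^U_{r+1}(y)-G^U_{yy}\Big(h_y^TR^{U'}+u^{U'}_x-\frac q{\sqrt d}\sum_{j\le r}\mathbf 1^TW_j^{U'}\Big).
$$

The vector $R^{U'}$ is independent of $h_y$. By (S2), (S4), (S9) and Lemma 1,

$$
\|R^U\|_\infty\le\ell^C\beta+\frac{\ell^C}{\sqrt d}\max_{y\ne x}\|R^{U\setminus\{y\}}\|_\infty,\qquad\beta=\frac1{\sqrt{n\eta}}+d^{-(r+1)/2}+\frac{d^{(r+1)/2}}n .
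$$

The factor $\ell^C/\sqrt d$ is at most $1/2$. Iterating $\lceil3\ell\rceil$ times gives $\|R^V\|_\infty\prec\beta$. The definition of $r$ implies

$$
\beta\le3d^{1/3}(n\eta)^{-1/2},\qquad d^r\beta^2\le Cd^{-1/3}/\eta .
$$

Outside $S$ we have $G^V_{yx}=R^V(y)$, which proves the first claim.

By (S3), the squared norm of $R^V$ on $S$ is $O_\prec(d^{-1/3}/\eta)$. The vector $N_j^V(x,\cdot)-\mathbf 1_{S_j}$ is nonnegative. By Lemma 1 and (S3), its entries are $O_\prec(1)$ and their sum is $O_\prec(d^{j-1/2})$. Hence (S9) gives

$$
\|W_j^V-d^{-j/2}m(-m)^j\mathbf 1_{S_j}\|_2^2\prec\theta\qquad(j\le r).
$$

The second claim follows because $r\le\ell$ and $d^{-1/3}\le\theta^{2/3}$. $\square$

## III. Properties of the profile

Fix $\tau\ge1$. We regard $\mathcal K=L^2([0,\tau],dt/\tau;\mathbb C)$ as a real Hilbert space. We write $a\otimes a$ for the operator $g\mapsto a\operatorname{Re}\langle a,g\rangle$, and $\|\cdot\|_{\rm tr}$ for the trace norm. The function

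$$
\Phi(g)=2(1-\|g\|^2)_+
$$

takes values in $[0,2]$ and is $4$-Lipschitz. By definition, $\mathcal D(\tau)=\mathbb E\Phi(\Xi)$.

Let $\mathsf e_\lambda(t)=e^{-it\lambda}$. The Chebyshev polynomials $U_j(\lambda/2)$ form a real orthonormal basis of $L^2(\rho)$, and Eq. (2) says that $f_j=\int\mathsf e_\lambda U_j(\lambda/2)\rho(\lambda)\,d\lambda$. Equivalently, the $f_j(t)$ are the sine coefficients of $e^{-2it\cos\vartheta}\sin\vartheta$. Parseval's identity, applied also to the $\vartheta$-derivative of this function, gives

$$
\sum_{j\ge0}|f_j(t)|^2=1,\qquad\sum_{j\ge0}j(j+2)|f_j(t)|^2=3t^2,\qquad\sum_{j\ge0}f_j\otimes f_j=\int\mathsf e_\lambda\otimes\mathsf e_\lambda\,\rho(\lambda)\,d\lambda.\tag{S10}
$$

**Lemma 4 (Comparison).** *Let $X=\sum_k\zeta_ka_k$, where the real variables $\zeta_k$ are independent with mean zero and variance one, and the $a_k\in\mathcal K$ are deterministic and square summable. Let $X'=\sum_k\zeta'_ka'_k$ be another such sum. Put*

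$$
\Lambda=\sum_k\mathbb E\|\zeta_ka_k\|^3+\sum_k\mathbb E\|\zeta'_ka'_k\|^3+\Big\|\sum_ka_k\otimes a_k-\sum_ka'_k\otimes a'_k\Big\|_{\rm tr}.
$$

*Then $|\mathbb E\Phi(g+X)-\mathbb E\Phi(g+X')|\le C\Lambda^{1/3}$ for every $g\in\mathcal K$.*

**Proof.** We may assume $0<\Lambda\le1$. Mollify $s\mapsto2(1-s)_+$ at scale $\sigma\le1$ and compose it with $\|\cdot\|^2$. The resulting function is uniformly within $C\sigma$ of $\Phi$ and vanishes for $\|g\|^2\ge2$. Its second and third derivatives have norms at most $C/\sigma^2$.

Replace the $\zeta_k$ and $\zeta_k'$ by standard Gaussians, one at a time. By Taylor's formula, this costs at most $C/\sigma^2$ times the first two terms of $\Lambda$. Gaussian interpolation between the two resulting vectors costs at most $C/\sigma^2$ times the last term. Now take $\sigma=\Lambda^{1/3}$. $\square$

**Lemma 5 (Size of the profile).** *Let $k=\lfloor L\rfloor\ge1$ and $\tau\ge1$. Then*

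$$
\frac43\min\Big\{1,\frac{k+1}{2\tau}\Big\}-\frac Cd\le\mathcal D(\tau)\le C\Big(\frac L\tau+\frac1{\sqrt\tau}+\frac1d\Big).\tag{S11}
$$

*If $\tau\ge16L$, then also $\mathcal D(\tau)\ge c/\sqrt\tau$. If $L\to\infty$, then $\mathcal D(sL)\to F(s)$ locally uniformly in $s>0$.*

**Proof.** Let $\Gamma_{ij}=\operatorname{Re}\langle f_i,f_j\rangle$ for $i,j\ge0$. By (S10), $\operatorname{tr}\Gamma=1$. Plancherel's theorem and $\rho\le1/\pi$ give $\|\sum_jb_jf_j\|^2\le(2/\tau)\sum_jb_j^2$ for real $b_j$. Thus

$$
\|\Gamma\|\le2/\tau,\qquad\sum_{i,j}\Gamma_{ij}^2\le2/\tau.\tag{S12}
$$

For $1\le j<k$, the binomial variable defining $\xi_j$ has mean at most $4d^j/n$. The event $\mathcal O$ that all these binomials vanish therefore has probability at least $1-C/d$, and on it $\sum_{j<k}\xi_j^2\le C/d$.

For $j>k$, the binomial has variance at least $d^j/n\ge1$, so $\mathbb E\xi_j^8\le C$. The formula for the binomial fourth moment also gives $\operatorname{Var}(\xi_j^2)\ge2-2/\lceil d^{j-1}\rceil\ge1$.

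Now expand $\|\Xi\|^2=\sum_{i,j\ge1}\Gamma_{ij}\xi_i\xi_j$. By (S12), both the off-diagonal part and $\sum_{j>k}\Gamma_{jj}(\xi_j^2-1)$ have $L^2$ norm $O(\tau^{-1/2})$. The diagonal term $j=k$ has mean at most $2/\tau$. The diagonal terms with $j<k$ contribute $O(1/d)$ on $\mathcal O$. Hence

$$
\mathcal D(\tau)=2\sum_{j=0}^{k-1}\Gamma_{jj}+O(\tau^{-1/2}+d^{-1}).\tag{S13}
$$

With (S12), this gives the upper bound in (S11).

Jensen's inequality conditional on $\mathcal O$ gives $\mathcal D(\tau)\ge2\sum_{j<k}\Gamma_{jj}-C/d$. By (S10), $\sum_{j\ge k}\Gamma_{jj}\le\tau^2/(k(k+2))$, which is at most $1/3$ for $\tau\le(k+1)/2$. Since $\tau\sum_{j<k}\Gamma_{jj}$ increases with $\tau$, the lower bound in (S11) follows.

Next let $\tau\ge16L$, and set $Y=\sum_{i,j>k}\Gamma_{ij}(\xi_i\xi_j-\delta_{ij})$. Given $(\xi_j)_{j>k}$, the conditional mean of $1-\|\Xi\|^2$ is $\Gamma_{00}-Y$. So $\mathcal D(\tau)\ge2\mathbb E(-Y)_+=\mathbb E|Y|$.

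Write $v=\sum_{i,j>k}\Gamma_{ij}^2$. The bound on $\operatorname{Var}(\xi_j^2)$ gives $\mathbb EY^2\ge v$. Whittle's inequality [18] for quadratic forms in independent centred variables with bounded eighth moments gives $\mathbb EY^4\le Cv^2$. By Hölder's inequality, $\mathbb E|Y|\ge c\sqrt v$.

By (S12) and (S10), the indices $j\le k$ and the indices $j>2\tau$ each contribute at most $1/4$ to $\operatorname{tr}\Gamma$. Cauchy–Schwarz on the remaining diagonal entries gives $v\ge1/(8\tau)$. Hence $\mathcal D(\tau)\ge c/\sqrt\tau$.

Finally, apply Parseval's identity to the $b$-th derivative of $e^{-2it\cos\vartheta}\sin\vartheta$. As $t\to\infty$,

$$
\sum_{j\ge0}\Big(\frac{j+1}t\Big)^{2b}|f_j(t)|^2\longrightarrow\frac2\pi\int_0^\pi(2\sin\vartheta)^{2b}\sin^2\vartheta\,d\vartheta .
$$

So, under the weights $|f_j(t)|^2$, the ratio $j/t$ converges in law to $2\sin\vartheta$, where $\vartheta$ has density $(2/\pi)\sin^2\vartheta$. This law has no atoms. By (S13) and dominated convergence,

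$$
\mathcal D(sL)\longrightarrow\frac2s\int_0^s\mathbb P(2t\sin\vartheta<1)\,dt=F(s),
$$

locally uniformly in $s>0$. $\square$

## IV. Distance from the uniform distribution

**Lemma 6 (Times up to $\tau_1$).** *Simultaneously for all nodes $x$ and all $1\le\tau\le\tau_1$, with $\theta$ evaluated at $\eta=1/\tau$,*

$$
\|Q^x(\tau)-\pi\|_1-\mathcal D(\tau)\prec\theta^{1/12}.
$$

**Proof.** Both terms are $C$-Lipschitz in $\tau\ge1$, so it suffices to fix $x$ and $\tau$. Let $\psi_y(t)=(e^{-itH})_{yx}$, and define $\psi_y^V$ in the same way from $H^V$. Since $Q^x(\tau)$ and $\pi$ both have mass one,

$$
\|Q^x(\tau)-\pi\|_1=\frac1n\sum_y\Phi(\sqrt n\,\psi_y).\tag{S14}
$$

*Step 1: Passing between time and energy.* For a bounded function $g$ on $[0,\infty)$, put $\hat g(z)=i\int_0^\infty e^{izt}g(t)\,dt$. Then $\hat\psi_y=G_{yx}$, and the Chebyshev recurrence gives $\hat f_j=m(-m)^j$. On the line $\operatorname{Im}z=\eta$, the inverse transform is

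$$
(\mathcal R\varphi)(t)=\frac1{2\pi i}\int_{\mathbb R} e^{-izt}\varphi(z)\,dE,\qquad\text{with}\qquad\|\mathcal R\varphi\|_{\mathcal K}^2\le C\eta\int_{\mathbb R}|\varphi|^2dE\tag{S15}
$$

by Plancherel's theorem. The map $\mathcal Sg=\mathcal R(-m\hat g)$ is the convolution $-i\int_0^tf_0(t-t')g(t')\,dt'$. It therefore defines an operator on $\mathcal K$. Its norm is at most $C$ because $|m|\le1$, and $\mathcal Sf_j=f_{j+1}$.

*Step 2: Deleting a block.* Partition the nodes other than $x$ into deterministic blocks with sizes between $b$ and $2b$, where $b=\lceil\theta^{-1/4}\rceil$. Fix a block $\mathcal B$ and let $V$ be its complement. Since $2b\le n^{1/3}$, Lemmas 2 and 3 apply to $V$. For $y\in\mathcal B$, the Schur complement formula reads

$$
G_{yx}=-\sum_{y'\in\mathcal B}G_{yy'}\big(h_{y'}^TG^Ve_x+u_x^V\big).
$$

For $E\in I$, Lemma 2 gives $\|m^{-1}G_{\mathcal{BB}}-\mathrm{Id}\|\prec b\sqrt\theta\le2\theta^{1/4}$. Inverting $m^{-1}G_{\mathcal{BB}}$ and using the bound on $u_x^V$, we find

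$$
\sum_{y\in\mathcal B}\big|G_{yx}+m\,h_y^TG^Ve_x\big|^2\prec\sqrt\theta\sum_{y\in\mathcal B}|G_{yx}|^2+|\mathcal B|\,|m|^2\frac\theta{n\eta}.\tag{S16}
$$

Define

$$
a_k=\mathcal R\big(-m\,\mathbf 1_{E\in I}\,G^V_{kx}\big),\qquad Z_y=\sum_{k\in V}\sqrt n\,h_{yk}\,a_k\quad(y\in\mathcal B).
$$

Sum (S16) over the blocks and integrate over $I$. Energies outside $I$ are controlled by the Ward identity and (S5). By (S15),

$$
\frac1n\sum_{y\ne x}\|\sqrt n\,\psi_y-Z_y\|^2\prec\sqrt\theta .
$$

We may therefore replace (S14) by $n^{-1}\sum_{y\ne x}\Phi(Z_y)$, with error $O_\prec(\theta^{1/4})$.

Given $H^V$, the vectors $Z_y$ with $y\in\mathcal B$ are independent copies of $Z=\sum_{k\in V}\zeta_ka_k$, where the $\zeta_k$ are independent standardized Bernoulli$(q)$ variables. By Hoeffding's inequality, the average of $\Phi(Z_y)$ over the block is within $O_\prec(\theta^{1/8})$ of $\mathbb E_\zeta\Phi(Z)$. It remains to prove

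$$
\mathbb E_\zeta\Phi(Z)-\mathbb E\Phi(\Xi)\prec\theta^{1/12}.\tag{S17}
$$

*Step 3: The covariance.* Let $\mu$ be the spectral measure of $H^V$ at $x$. Expanding in a real eigenbasis gives

$$
\sum_k\psi^V_k\otimes\psi^V_k=\int\mathsf e_\lambda\otimes\mathsf e_\lambda\,d\mu(\lambda).
$$

This operator depends only on the Fourier transform of $\mu$ on $[-2\tau,2\tau]$.

The function $\nu_0(E)=\pi^{-1}\operatorname{Im}(G^V_{xx}-m)$ has Fourier transform $e^{-\eta|t|}$ times that of $\mu-\rho$. Fix a real integrable function $\chi$ whose Fourier transform equals $e^{|t|}$ on $[-2,2]$. Any even, compactly supported Lipschitz extension of $e^{|t|}$ provides one. Then $\nu=\nu_0*\big(\tau\chi(\tau\,\cdot)\big)$ has the same Fourier transform as $\mu-\rho$ on $[-2\tau,2\tau]$, and $\|\nu\|_{L^1}\prec\sqrt\theta$ by (S5). Since $\|\mathsf e_\lambda\|=1$, Eq. (S10) yields

$$
\Big\|\sum_k\psi^V_k\otimes\psi^V_k-\sum_{j\ge0}f_j\otimes f_j\Big\|_{\rm tr}\prec\sqrt\theta .
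$$

We apply $\mathcal S$ to all these vectors. By (S5) and (S15), $\sum_k\|a_k-\mathcal S\psi_k^V\|^2\prec\sqrt\theta$. Using Cauchy–Schwarz and the inequality $\|a\otimes a-a'\otimes a'\|_{\rm tr}\le\|a-a'\|(\|a\|+\|a'\|)$, we obtain

$$
\Big\|\sum_{k\in V}a_k\otimes a_k-\sum_{j\ge1}f_j\otimes f_j\Big\|_{\rm tr}\prec\theta^{1/4}.\tag{S18}
$$

*Step 4: Near and distant nodes.* We have $\int_{\mathbb R}|m|^2dE\le C$ and $\int_{I^c}|m|^2dE\le Cd^{-1/4}$. Lemma 3, (S3) and (S15) therefore imply

$$
\sum_{j\le r}\sum_{k\in S_j}\|a_k-d^{-j/2}f_{j+1}\|^2\prec\sqrt\theta,\qquad\max_{k\notin S}\|a_k\|\prec\frac{d^{1/3}}{\sqrt n}.\tag{S19}
$$

By sharing summands and using (S3), we can couple $d^{-j/2}\sum_{k\in S_j}\zeta_k$ with $\xi_{j+1}$ at $L^2$ distance $O_\prec(d^{-1/4})$, independently for each $j\le r$. Hence $\sum_{k\in S}\zeta_ka_k$ may be replaced in (S17) by $g=\sum_{j=1}^{r+1}\xi_jf_j$, at cost $O_\prec(\theta^{1/4})$.

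The remaining parts of $Z$ and $\Xi$ are

$$
X=\sum_{k\in V\setminus S}\zeta_ka_k,\qquad X'=\sum_{j\ge r+2}\xi_jf_j,
$$

and both are independent of $g$. By (S18), (S19) and (S3), their covariances differ by $O_\prec(\theta^{1/4})$ in trace norm.

Expand each $\xi_j$ in $X'$ into its $\lceil d^{j-1}\rceil$ standardized Bernoulli summands. The resulting coefficients have norm at most $d^{-(r+1)/2}\le d^{1/3}/\sqrt n$. In both $X$ and $X'$, the squared norms of the coefficients sum to at most $C$. Since $\mathbb E|\zeta_k|^3\le\sqrt{n/d}$, both third-moment sums in Lemma 4 are $O_\prec(d^{-1/6})$.

Thus $\Lambda\prec\theta^{1/4}$. Lemma 4, applied conditionally on $g$, proves (S17). $\square$

Let $\lambda_i$ and $v_i$ now denote the eigenvalues and a real orthonormal eigenbasis of $H$. For a vector $\phi$, let $\mu_\phi$ be its spectral measure, with weights $b^\phi_i=|\langle v_i,\phi\rangle|^2$. Lemma 2 has two consequences for every node $x$, with probability $1-o(1)$:

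$$
\int_I\int_{\mathbb R}\frac{d\mu_x(\lambda')\,d\mu_x(\lambda)}{1+\tau^2(\lambda-\lambda')^2}\le\frac2\tau\quad(1\le\tau\le\tau_1),\qquad\mu_x(I^c)\le d^{-1/5}.\tag{S20}
$$

For the first, the inner integral equals $\tau^{-1}\operatorname{Im}G_{xx}(\lambda+i/\tau)$. The second follows from (S5) at $\eta=1$, since a Poisson kernel centred outside $I$ has at least half its mass outside $I$.

For real vectors $b$, define

$$
\|b\|_*^2=\sum_{i,j:\ \lambda_i,\lambda_j\in I}\frac{b_ib_j}{1+\tau_1^2(\lambda_i-\lambda_j)^2}.
$$

The kernel is positive definite, so $\|\cdot\|_*$ is a seminorm.

**Lemma 7 (All later times).** *With probability $1-o(1)$, for all $\phi$ with $\|\phi\|_2\le1$ and all $\tau\ge\tau_1$,*

$$
\big\|Q^\phi(\tau)-\|\phi\|_2^2\,\pi\big\|_1^2\le C\Big(nd^{-1/50}\|b^\phi\|_*^2+n^{-1/2}+\mu_\phi(I^c)\Big).
$$

**Proof.** Let $\tau_0=n^{1/4}$, and consider the symmetric matrix

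$$
K_{xy}=\int_0^\infty\frac{e^{-t/\tau_0}}{\tau_0}|(e^{-itH})_{xy}|^2dt=\int_0^\infty\frac{se^{-s/\tau_0}}{\tau_0^2}\,Q^x_y(s)\,ds .
$$

In the last integral, the values $s\notin[n^{1/8},n^{1/2}]$ have total weight $O(n^{-1/4})$. For the other values, Lemmas 5 and 6 give $\|Q^x(s)-\pi\|_1\prec d^{-1/48}$. The norm of a symmetric matrix is at most its largest absolute row sum, so

$$
\|K-\mathbf 1\mathbf 1^T/n\|\le d^{-1/50}.
$$

Let $a$ be the sign vector of $Q^\phi(\tau)-\|\phi\|_2^2\pi$, minus its mean. Then $a\perp\mathbf 1$, $\|a\|_\infty\le2$ and $\|a\|_2^2\le n$. The distance to be bounded equals $\sum_ya_yQ^\phi_y(\tau)$. Put $a_{ij}=\sum_ya_yv_i(y)v_j(y)$ and $\Delta_{ij}=\lambda_i-\lambda_j$. The spectral decomposition gives

$$
\sum_{i,j}\frac{a_{ij}^2}{1+\tau_0^2\Delta_{ij}^2}=a^TKa\le nd^{-1/50}.\tag{S21}
$$

By (S1), projecting $\phi$ onto the eigenvalues in $I$ changes $\sum_ya_yQ_y^\phi(\tau)$ by at most $4\mu_\phi(I^c)^{1/2}$. For the projected vector, the modulus of this sum is at most

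$$
C\sum_{\lambda_i,\lambda_j\in I}|a_{ij}|\Big(\frac{b_i^\phi b_j^\phi}{1+\tau^2\Delta_{ij}^2}\Big)^{1/2}.
$$

By Cauchy–Schwarz, (S21) and $\tau\ge\tau_1$, the square of this expression is at most

$$
Cnd^{-1/50}\sum_{\lambda_i,\lambda_j\in I}b_i^\phi b_j^\phi\,\frac{1+\tau_0^2\Delta_{ij}^2}{1+\tau_1^2\Delta_{ij}^2}\le Cnd^{-1/50}\Big(\|b^\phi\|_*^2+\frac{\tau_0^2}{\tau_1^2}\Big).
$$

Finally, $nd^{-1/50}\tau_0^2/\tau_1^2=n^{-1/2}$. $\square$

## V. The limiting distribution and the mixing time

**Proof of Theorem 2.** By (S20), $\|b^x\|_*^2\le2/\tau_1$ for every node $x$. Lemma 7 gives $\|Q^x(\tau)-\pi\|_1\le Cd^{-1/200}$ for all $\tau\ge\tau_1$, and hence also for $\tau=\infty$. In this range, $\mathcal D(\tau)\le Cd^{-1/3}$ by (S11). For $1\le\tau\le\tau_1$, the error in Lemma 6 is at most $\ell^Cd^{-1/2400}$. Since $2c_0=1/2500$, the triangle inequality gives the first two assertions when $C_0$ is large.

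Suppose now that $L\to\infty$. The function $F$ is continuous, equals $2$ on $(0,1/2]$, and then decreases strictly to $0$. By Lemma 5, the distance at time $s\kappa L$ converges to $F(s)$, locally uniformly in $s$ and uniformly in $x$. By (S11), it is at most $C/s+o(1)$ uniformly in $s\ge1$. These two facts imply Eq. (4). $\square$

**Proof of Theorem 1.** For $\epsilon\ge d^{-c_0}$, the errors $d^{-2c_0}$ and $C/d$ are $o(\epsilon)$, uniformly in $\epsilon$. The upper bound therefore follows from Theorem 2 and (S11).

At $\tau=(k+1)/(2\epsilon)\ge1$, the distance is at least $(4/3-o(1))\epsilon>\epsilon$. Hence $T_{\rm mix}(x,\epsilon)\ge\kappa L/(2\epsilon)$.

Next take $\tau=(c/(2\epsilon))^2$, with $c$ as in Lemma 5. If $\tau\ge16L$, the distance at this time is at least $(2-o(1))\epsilon$, so $T_{\rm mix}(x,\epsilon)\ge\kappa\tau$. Otherwise $\epsilon^{-2}\le CL$, and the first lower bound already suffices. $\square$

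**Proof of Theorem 3.** We may assume that $\psi$ is deterministic. Set $\tau_2=C_1(L/\epsilon+\delta^{-1}\epsilon^{-3})$, with $C_1$ a large absolute constant. It suffices to show that $\|Q^\psi(\tau)-\pi\|_1\le\epsilon/2$ for all $\tau\ge\tau_2$, with the stated probability.

*Step 1: The uniform component.* Write $\psi=\alpha e+\phi$, where $e=\mathbf 1/\sqrt n$ and $\phi\perp e$. The matrix Bernstein inequality [19] gives

$$
\mathbb P(\|h\|\ge t)\le2n\exp\Big(-\frac{t^2/2}{1+t/(3\sqrt d)}\Big),
$$

so $\|h\|\prec1$. By Weyl's inequality, $H$ has one eigenvalue $\lambda_*$ within $\|h\|$ of $\hat\kappa$, and all the others lie in $[-\|h\|,\|h\|]\subset I$. Since $\|(H-\hat\kappa)e\|_2\le\|h\|$, the eigenvector $v$ of $\lambda_*$ can be chosen with $\|v-e\|_2\prec d^{-1/2}$. In particular, $\mu_\phi(I^c)\prec1/d$.

Let $\phi'$ be the projection of $\phi$ onto $v^\perp$. In $Q^{\alpha v+\phi'}(\tau)$, the interference term between $\alpha v$ and $\phi'$ has $\ell^1$ norm at most

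$$
2\Big\|\frac1\tau\int_0^\tau e^{-it(H-\lambda_*)}\phi'\,dt\Big\|_2\le\frac C{\kappa\tau}.
$$

With (S1), this gives $\|Q^\psi(\tau)-|\alpha|^2\pi-Q^\phi(\tau)\|_1\prec d^{-1/2}$ for all $\tau\ge1$. It remains to bound $\|Q^\phi(\tau)-\|\phi\|_2^2\pi\|_1$ by $\epsilon/3$.

*Step 2: Relabelling.* The law of $H$ is invariant under permutations of the nodes. We may therefore permute the coordinates of $\phi$ uniformly at random. Fix $H$ satisfying all the preceding estimates, and let $\mathbb E'$ denote the average over the permutation. For a matrix $M$, put $X(M)=\sum_{x\ne x'}\bar\phi_xM_{xx'}\phi_{x'}$. We claim that

$$
\mathbb E'|X(M)|^2\le Cn^{-2}\|M\|_{\rm HS}^2.\tag{S22}
$$

The sum $\sum_x\phi_x^a\bar\phi_x^{a'}$ vanishes if $a+a'=1$ and has modulus at most one if $a+a'\ge2$. By inclusion–exclusion, $|\mathbb E'\bar\phi_x\phi_{x'}\phi_y\bar\phi_{y'}|\le Cn^{-j}$, where $j=|\{x,x',y,y'\}|$. For a fixed pair $(x,x')$, there are $O(n^{j-2})$ pairs $(y,y')$ with a given $j$. The matrix of these moments therefore has absolute row sums $O(n^{-2})$, which proves (S22).

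*Step 3: Times $\tau_2\le\tau\le\tau_1$.* We have

$$
Q^\phi_y(\tau)=\sum_x|\phi_x|^2Q^x_y(\tau)+X(\Omega_y),\qquad\Omega_y=\frac1\tau\int_0^\tau e^{itH}e_ye_y^Te^{-itH}dt .
$$

By Lemmas 5 and 6, the vector formed by the first terms is within $\epsilon/10$ of $\|\phi\|_2^2\pi$ in $\ell^1$. By (S20),

$$
\|\Omega_y\|_{\rm HS}^2\le C\iint\frac{d\mu_y(\lambda)\,d\mu_y(\lambda')}{1+\tau^2(\lambda-\lambda')^2}\le C(\tau^{-1}+d^{-1/5}).
$$

Hence (S22) gives $\mathbb E'\big(\sum_y|X(\Omega_y)|\big)^2\le C(\tau^{-1}+d^{-1/5})$.

Apply Chebyshev's inequality at the times $\tau_2(1+\epsilon/20)^i\le\tau_1$, $i\ge0$. At all of them, $\sum_y|X(\Omega_y)|\le\epsilon/10$, except with probability at most

$$
C\epsilon^{-3}\big(\tau_2^{-1}+\ell d^{-1/5}\big)\le\delta+o(1).
$$

By (S1), moving from a grid point to any time before the next one costs at most another $\epsilon/10$.

*Step 4: Times $\tau\ge\tau_1$.* Write

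$$
b_i^\phi=\sum_x|\phi_x|^2b_i^x+X(v_iv_i^T).
$$

By convexity and (S20), the first part has squared seminorm at most $2/\tau_1$. The same holds for the constant vector $(1/n)_i=n^{-1}\sum_xb^x$. By (S22), the expected squared seminorm of the second part is at most $C\|(1/n)_i\|_*^2$. Thus $\mathbb E'\|b^\phi\|_*^2\le C/\tau_1$.

Lemma 7 and Markov's inequality now bound the distance by $\epsilon/3$ for all $\tau\ge\tau_1$, except with probability $Cd^{-1/100}\epsilon^{-2}=o(1)$. $\square$
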